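# Where the Escape from Small-Gain Ends: Sharp Limits for DADS under Derivative Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis and Krstic showed that one Deadzone-Adapted Disturbance Suppression (DADS) controller regulates a scalar ODE coupled to a heat, transport or damped wave PDE, however strong the coupling is. We study how far this extends when the coupling transmits the derivative of the ODE state. The input coefficient is any measurable function with values in $[b_1,b_2]\subset(0,+\infty)$. Regulation means a bounded state and an asymptotic output bound that is independent of the size of the disturbance.

For a unit-speed transport PDE acting through the $L^p$ norm of its gradient, $1\le p<\infty$, we find the exact critical coupling strength. For $p=2$ it is $2\sqrt{b_1b_2}/(b_1+b_2)$. Below this strength the unmodified DADS controller regulates. At or above it, no causal controller with càdlàg control signals does, even if it measures the full state and knows $b_1,b_2$.

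When $b_1,b_2$ are unknown and the ODE supplies a Dirichlet boundary value, the three PDEs behave differently. The heat PDE tolerates $H^2$-bounded couplings of every strength. The transport PDE, acting through its outflow derivative, tolerates exactly the strengths up to $1/2$. The wave PDE, acting through its energy norm, tolerates no positive strength.

## 1. Introduction

Partial-state feedback is usually designed with the small-gain theorem [6], which needs a bound for the strength of the interconnection with the unmeasured dynamics. The DADS scheme [8] uses nonlinear damping and one gain that is adapted outside a deadzone, as in $\lambda$-tracking [5]. It removes the need for such a bound (see [9, 10], and [7] for strict-feedback systems). In [10], one DADS controller handles three types of PDE, with a time-varying input coefficient whose bounds are unknown.

In these works the unmeasured subsystem is driven by the measured state $y$. Similarly, the funnel control results [2, 4] admit boundary couplings, provided that the internal dynamics are bounded-input bounded-output stable. However, a PDE whose boundary value is $y$ also receives $\dot y$, and may return it to the ODE.

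Some restrictions on such loops are known. Small-gain conditions occur in designs for input unmodeled dynamics [12]. For neutral equations with constant coefficients, an unstable difference operator obstructs robust stabilization [3, 13]; in the scalar case this barrier is a neutral coefficient of modulus $1$. Sufficient stability tests for linear neutral equations with measurable coefficients are given in [1].

This paper shows that a time-varying input coefficient lowers the barrier for all causal controllers, and that in a family of transport problems DADS attains the lowered barrier exactly. Let $\Theta>0$ be the coupling strength, let $b(t)\in[b_1,b_2]$, and put

$$M=\frac{b_2}{b_1},\qquad q=\frac{2\sqrt{b_1b_2}}{b_1+b_2}\in(0,1]. \tag{1.1}$$

With $y$ as Dirichlet boundary value and unit propagation speeds, the results are as follows. The last column refers to the controller class defined below.

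| PDE and coupling | DADS regulates if | No controller regulates if |
|---|---|---|
| Heat, $H^2$ norm | always | never |
| Transport, $L^1$ norm of $w_x$ | $\Theta<(1+q)/2$ | $\Theta\ge(1+q)/2$ |
| Transport, $L^2$ norm of $w_x$ | $\Theta<q$ | $\Theta\ge q$ |
| Transport, $w_x(t,1)$ | $\Theta\le1/2$ or $\Theta<q$ | $\Theta\ge(1+q)/2$ |
| Wave with damping $\sigma$, energy norm | $\Theta<c_\sigma q$ | $\Theta\ge5\exp(\sigma)q$ |

To my knowledge, these controller-independent limits are new for $M>1$. Two ingredients are classical: $q^{-2}$ is the constant in Kantorovich's inequality, and our Lyapunov functional contains an integral term of Lur'e–Popov type (see [11]).

Section 2 explains the phenomenon on an example. Section 3 states the main results, and Section 4 treats the three PDEs. Proofs are in Section 5 and concluding remarks in Section 6.

**Notation and Basic Notions.**

* $\mathbb R_+=[0,+\infty)$ and $s^+=\max(s,0)$. The profile of $w$ at time $t$ is $w[t]$. The norm of $L^p(0,1)$ is $\|\cdot\|_p$. For signals, $\|\cdot\|_\infty$ is the essential supremum in time. *Càdlàg* means right-continuous with finite left limits.

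* Every plant below contains the ODE
$$\dot y=bu+f,\qquad f=\Delta+d, \tag{1.2}$$
where $b:\mathbb R_+\to[b_1,b_2]$ is measurable, $0<b_1\le b_2$, $d\in L^\infty(\mathbb R_+)$, and $\Delta$ is the action of the unmeasured state $w$.

* The *DADS law* is
$$u=-\rho^7\psi(y),\qquad \rho=\kappa+\exp(z),\qquad \dot z=\Gamma\exp(-z)\left(y^2/2-\varepsilon\right)^+. \tag{1.3}$$
Here $\kappa,\Gamma,\varepsilon>0$ are arbitrary, and $\psi$ is smooth, odd and strictly increasing, with $\psi(s)/s^3\to+\infty$ as $s\to+\infty$. The controller (2.4), (2.5) of [10] is the case $\psi(y)=K_1y+K_2y^3+K_3y^7$.

* *DADS regulates* a plant if, along every closed-loop solution on $\mathbb R_+$ with bounded disturbances, the plant state and $z$ are bounded and
$$\limsup_{t\to+\infty}|y(t)|\le\sqrt{2\varepsilon}. \tag{1.4}$$

* A *controller* is any rule that assigns a càdlàg function $u$ to each pair $(b,f)$, with $f$ measurable and locally bounded, so that $u(t)$ depends only on $(b,f)$ on $[0,t)$. The rule may depend on the initial condition and on all constants of the problem.

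 This includes every output or full-state feedback (dynamic, time-varying, sampled or hybrid) whose loop with (1.2) has unique global solutions with càdlàg $u$. A feedback that allows finite escape for a bounded $f$ already fails with $\Delta=0$. Laws that react instantaneously to $\dot y(t)$, such as ideal sliding modes, are not included.

* A plant with $\Delta=\theta(t)L(w[t])$ *defeats every controller* if there is $c>0$ with the following property. For every initial condition, every controller and every $D>0$, there are measurable signals $b(t)\in\{b_1,b_2\}$, $|\theta(t)|\le\Theta$, $|d(t)|\le D$ and a corresponding closed-loop solution for which
$$w\text{ is unbounded}\qquad\text{or}\qquad\limsup_{t\to+\infty}|y(t)|\ge cD. \tag{1.5}$$
Since $D$ is arbitrary, a bounded plant state is then incompatible with an asymptotic output bound independent of $d$. This is so even if the controller gain may diverge.

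## 2. The Return of Small-Gain: A Simple Example

Couple (1.2) with

$$w_t+w_x=0,\qquad w(t,0)=y(t),\qquad x\in[0,1]. \tag{2.1}$$

Setting $y(-x)=w(0,x)$, we have $w(t,x)=y(t-x)$. Hence

$$\|w_x[t]\|_p^p=\int_{t-1}^t|\dot y(s)|^pds,\qquad \|w[t]\|_\infty=\max_{t-1\le s\le t}|y(s)|. \tag{2.2}$$

In Case B of [10], the coupling functional is defined on $H^1(0,1)$ but is bounded through the $L^2$ norm, and every strength is allowed. Theorem 2 below shows what happens if the norm of $H^1(0,1)$ is used instead.

**Corollary 1:** *Consider (1.2), (2.1) with state space $H^1(0,1)$. If $\Theta<q$, DADS regulates the plant whenever $|\Delta|\le\Theta\|w_x\|_2+R\|w\|_\infty$ for some $R\ge0$. If $\Theta\ge q$, the plant with $\Delta=\theta(t)\|w_x\|_2$ defeats every controller.*

For $0\le s<1$ and each $\eta>0$, interpolation gives $\|w\|_{H^s}\le\eta\|w_x\|_2+C_\eta\|w\|_2$. So DADS handles $H^s$-bounded couplings of every strength when $s<1$. At $s=1$ no positive strength can be handled for all $b_1,b_2$, because $q\to0$ as $M\to+\infty$.

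The constant has a simple informal explanation. Suppose that $|f|\le F$ and $-b_1u=rF$ with $0\le r\le1$. The choices $(b,f)=(b_1,F)$ and $(b_2,-F)$ give the velocities $(1-r)F$ and $-(1+Mr)F$. Alternating them rapidly can keep $y$ almost constant while $\dot y$ has mean square $(1-r)(1+Mr)F^2$. The maximum over $r$ is $F^2/q^2$, and the PDE then returns a force of size $\Theta F/q$. The control effort itself supplies the amplification.

## 3. General Results

We first consider (1.2) with an arbitrary unmeasured subsystem, which may have its own bounded disturbance $\delta$.

**(B)** *There are constants $p\in(1,2]$, $\mu>0$, $\gamma,G\ge0$, a non-decreasing function $g:\mathbb R_+\to\mathbb R_+$, and a functional $\Phi(w,y)\ge0$ that is locally absolutely continuous along solutions, such that almost everywhere*

$$\dot\Phi\le-\mu\Phi-|\Delta|^p+\gamma^p|\dot y|^p+g(|y|)^p+G\|\delta\|^p. \tag{3.1}$$

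For bounded parameters, Assumptions (A1), (A2) of [10] give (B) with $p=2$ and $\gamma=0$, after their functional is multiplied by a constant. The new term is $\gamma^p|\dot y|^p$. Define

$$\Psi(y)=\int_0^{|y|}\psi(s)^{p-1}ds,\qquad W=\Phi+\rho^{7(p-1)}\Psi(y).$$

**Theorem 1:** *Suppose that (B) holds, that $g(s)/\psi(s)\to0$ as $s\to+\infty$, and that one of the following is true:*

*(i) $p=2$ and $\gamma<q$;*

*(ii) $(2M)^{p-1}\le1+1/M$ and $2\gamma^p<1$;*

*(iii) $p=2$, $\gamma<1$ and $b$ is globally Lipschitz.*

*Then there is $C>0$, independent of the initial condition and of $d,\delta$, such that every solution with the law (1.3) on an interval $[0,T)$ satisfies*

$$W(t)\le C\exp(-\mu t)W(0)+Z,\qquad Z:=C\left(1+\|d\|_\infty^p+\|\delta\|_\infty^p\right), \tag{3.2}$$

$$\rho(0)\le\rho(t)\le\max\left(\rho(0),\left(\frac{CW(0)+Z}{\Psi(\sqrt{2\varepsilon})}\right)^{1/(7p-7)}\right). \tag{3.3}$$

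*If $T=+\infty$, then (1.4) holds. In case (iii), $C$ depends on the Lipschitz constant of $b$.*

The second result gives the exact critical strength on a scale of Sobolev norms. For $1\le p<\infty$, $A\ge0$ and $B>0$, put

$$H_p(A,B)=\frac{A^pB+AB^p}{A+B},\qquad \Lambda_p=\max_{0\le r\le1}H_p(1-r,1+Mr)^{1/p}. \tag{3.4}$$

**Theorem 2:** *Consider (1.2), (2.1) with state space $W^{1,p}(0,1)$, $1\le p<\infty$, and measurable couplings that satisfy*

$$|\Delta|\le\Theta\|w_x\|_p+R\|w\|_\infty. \tag{3.5}$$

*(a) If $\Theta\Lambda_p<1$, DADS regulates the plant for every $R\ge0$. The bounds for $w$ and $z$ are uniform over bounded sets of initial conditions and disturbances.*

*(b) If $\Theta\Lambda_p\ge1$, the plant with $\Delta=\theta(t)\|w_x\|_p$ defeats every controller.*

*(c) If $\Theta\Lambda_p\ge1$, there is $R$, depending only on $p$ and $M$, for which even boundedness is impossible. For every initial condition, controller and $D>0$, some $b$, some $|d|\le D$ and some $\Delta$ satisfying (3.5) give $\|w[t]\|_{W^{1,p}}\to+\infty$.*

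We add the following comments.

- With $A=1-r$ and $B=1+Mr$ we have $MA+B=M+1$. The product $H_2=AB$ is largest when $B=MA$. By the Cauchy–Schwarz inequality, $H_1=2/(A^{-1}+B^{-1})$ is largest when $B=\sqrt M A$. Therefore
$$1/\Lambda_2=q,\qquad 1/\Lambda_1=(1+q)/2. \tag{3.6}$$
- For $p>1$, the choice $r=1/2$ shows that $\Lambda_p\to+\infty$ as $M\to+\infty$.
- The law (1.3) uses none of $p,\Theta,R,b_1,b_2$. Within (3.5), it nevertheless tolerates every $\Theta$ that any controller can tolerate.
- The coupling in (b) can be written in the linear form $\int_0^1k(t,x)w_x(t,x)dx$, with $\|k[t]\|_{p'}\le\Theta$ and $1/p+1/p'=1$.
- As in [10], the positive results are estimates for given solutions. For the couplings $\theta(t)L(w)$ in our negative results, the DADS loop has unique local solutions. They are obtained by a contraction for $\dot y$ in $L^p$ on short intervals, or by the method of steps in Case B below. Under the hypotheses of the positive results, the estimates make them global.

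## 4. Special Cases

In each case below $g$ is linear, so the growth condition of Theorem 1 holds automatically.

**Case A: Boundary interconnection with a heat PDE.** Couple (1.2) with

$$w_t=aw_{xx}+\theta_1(t,x)K(x,y)+\delta(t,x),\qquad w(t,0)=y(t),\quad w(t,1)=0, \tag{4.1}$$

where $a>0$, $|K(x,y)|\le|y|$ and $\theta_1,\delta\in L^\infty(\mathbb R_+;L^2(0,1))$. We consider strong solutions: $y\in H^1_{loc}$ and $w\in L^2_{loc}(\mathbb R_+;H^2)\cap H^1_{loc}(\mathbb R_+;L^2)$. Assume $|\Delta|\le\Theta\|w\|_{H^2}$, which allows couplings through the boundary heat fluxes.

Let $\chi(x)=(1-x)^n$ with $n\ge2$, and put $\tilde w=w-\chi y$. Then $\tilde w$ vanishes at both ends and

$$\tilde w_t=a\tilde w_{xx}+h,\qquad h=-\chi\dot y+a\chi''y+\theta_1K+\delta.$$

For $\Phi=5\Theta^2a^{-1}\|\tilde w_x\|_2^2$, integration by parts and the inequalities of Young and Wirtinger give

$$\dot\Phi\le-5\Theta^2\|\tilde w_{xx}\|_2^2+5\Theta^2a^{-2}\|h\|_2^2,\qquad \frac a5\Phi\le\Theta^2\|\tilde w_{xx}\|_2^2,$$

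$$|\Delta|^2\le4\Theta^2\|\tilde w_{xx}\|_2^2+C_ny^2,\qquad \|h\|_2^2\le\frac{3\dot y^2}{2n+1}+C_ny^2+3\|\delta\|_2^2.$$

Thus (B) holds with $p=2$ and $\gamma^2=15\Theta^2/(a^2(2n+1))$. For large $n$, Theorem 1(i) applies.

**Corollary 2:** *DADS regulates (1.2), (4.1), with $w$ bounded in $H^1(0,1)$, whenever $|\Delta|\le\Theta\|w\|_{H^2}$. There is no restriction on $\Theta$ or $M$.*

**Case B: Neutral interconnection with a transport PDE.** Consider (1.2), (2.1) in $H^1(0,1)$, with

$$|\Delta|\le\Theta|w_x(t,1)|+R\|w\|_\infty, \tag{4.2}$$

where $w_x(t,1)=-\dot y(t-1)$ almost everywhere. This includes the linear neutral equation

$$\dot y(t)=b(t)u(t)-\theta(t)\dot y(t-1)+d(t),\qquad|\theta(t)|\le\Theta. \tag{4.3}$$

For $p\in(1,2]$ and $k_1,k_2,k_3>0$, define

$$\Phi=\int_0^1\Big(\big(k_1+k_2(1-x)\big)|w_x|^p+k_3(2-x)|w|^p\Big)dx. \tag{4.4}$$

From $w(t,x)=y(t-x)$ we get

$$\dot\Phi\le(k_1+k_2)|\dot y|^p+2k_3|y|^p-k_1|w_x(t,1)|^p-k_2\|w_x\|_p^p-k_3\|w\|_p^p.$$

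The embedding $W^{1,p}(0,1)\subset C^0([0,1])$ is compact. Hence for every $\eta>0$ there is $C_\eta$ such that

$$|\Delta|^p\le(\Theta^p+\eta)|w_x(t,1)|^p+\eta\|w_x\|_p^p+C_\eta\|w\|_p^p.$$

Taking $k_1=\Theta^p+\eta$, $k_2=2\eta$ and $k_3=C_\eta+1$ verifies (B) for every $p\in(1,2]$ and every $\gamma>\Theta$.

With $p=2$, $k_1=\eta$ and $k_2=\Theta^2+2\eta$, the same functional verifies (B) for the plant of Corollary 1 and every $\gamma>\Theta$. So the constant $q$ in Theorem 1(i) cannot be increased.

**Theorem 3:** *(a) DADS regulates (1.2), (2.1), (4.2) for every $R\ge0$ if $\Theta\le1/2$, or if $\Theta<q$, or if $\Theta<1$ and $b$ is globally Lipschitz.*

*(b) If $\Theta\ge(1+q)/2$, the plant (4.3) defeats every controller.*

*Consequently, one controller can regulate (4.3) for all $0<b_1\le b_2$ and all measurable $b$ with values in $[b_1,b_2]$ if and only if $\Theta\le1/2$.*

For globally Lipschitz $b$, parts (a) and (b), the latter with $M=1$, give the classical limit $1$. The measurable coefficients admitted in [10] therefore halve the limit.

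**Case C: Boundary interconnection with a damped wave PDE.** Couple (1.2) with

$$v_{tt}=v_{xx}-\sigma v_t,\qquad v(t,0)=y(t),\quad v(t,1)=0,\qquad\sigma>0. \tag{4.5}$$

The state is $w=(v,v_t)$, with $\|w\|^2=E=\|v_t\|_2^2+\|v_x\|_2^2$. We assume $|\Delta|\le\Theta\|w\|$, the energy bound used in Case C of [10]. The difference is that $y$ now enters at the boundary.

Put $e=v_t^2+v_x^2$ and $\omega=2v_tv_x$. Then

$$e_t=\omega_x-2\sigma v_t^2,\qquad e_x=\omega_t+\sigma\omega,\qquad|\omega|\le e,\qquad\omega(t,1)=0. \tag{4.6}$$

We compute with smooth solutions. The integrated relations extend by density to finite-energy solutions with $y\in H^1_{loc}$.

Let $\tilde v=v-(1-x)y$, $J_1=\int_0^1(1-x)\omega\,dx$ and $J_2=\int_0^1\tilde vv_t\,dx$. Using (4.6), $\|\tilde v\|_2\le\|v_x\|_2$ and $\int_0^1\tilde v_xv_x\,dx=\|v_x\|_2^2-y^2$, we find

$$\dot E=-2\sigma\|v_t\|_2^2-2\dot y\,v_x(t,0),\qquad \dot J_1\le(1+\sigma)E-v_x(t,0)^2,$$

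$$\dot J_2\le-E/2+(2+\sigma^2)\|v_t\|_2^2+y^2+\dot y^2.$$

Take $n=2(3+\sigma)$ and $k\ge n+2$ with $2\sigma k\ge n(2+\sigma^2)$. Then $\Phi_0=kE+J_1+nJ_2$ satisfies

$$E\le\Phi_0\le2kE,\qquad \dot\Phi_0\le-2E+(k^2+n)\dot y^2+ny^2.$$

So (B) holds for $\Phi=\Theta^2\Phi_0$, with $p=2$ and $\gamma=\Theta/c_\sigma$, where $c_\sigma=(k^2+n)^{-1/2}$.

**Theorem 4:** *(a) If $\Theta<c_\sigma q$, DADS regulates (1.2), (4.5) whenever $|\Delta|\le\Theta\|w\|$.*

*(b) If $\Theta\ge5\exp(\sigma)q$, the plant with $\Delta=\theta(t)\|w\|$ defeats every controller. In particular, this happens for each $\Theta>0$ once $M$ is large enough.*

## 5. Proofs of the Main Results

We begin with two lemmas. The first bounds the amplification from $f$ to $\dot y$, and the second forces it.

**Lemma 1:** *Let $M\ge1$, and suppose that either*

*(a) $p=2$, $m=M+1$, $N_0=(M+1)^2/(4M)$, or*

*(b) $p\in(1,2]$, $m=(2M)^{p-1}\le1+1/M$, $N_0=2$.*

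*Then for all $s,U\in\mathbb R$ and $\beta\in[1,M]$,*

$$|s|^p+m|U|^{p-1}\operatorname{sgn}(U)\,s\le N_0|s+\beta U|^p. \tag{5.1}$$

**Proof:** The case $U=0$ follows from $N_0\ge1$. By homogeneity and symmetry, we may otherwise take $U=1$.

In case (a), use $\beta(m-\beta)\ge M$ and the identity

$$m^2(s+\beta)^2-4\beta(m-\beta)(s^2+ms)=\big((m-2\beta)s-m\beta\big)^2.$$

In case (b) there are four ranges.

- If $s\ge2M$, then $ms\le s^p$, and (5.1) follows.
- If $0\le s\le2M$, then $s^p+ms\le s^p+s+2\le2(s+1)^p$.
- If $-2M\le s\le0$, the left side of (5.1) is non-positive.
- If $s<-2M$, put $\xi=M/|s|<1/2$. The left side equals
$$|s|^p\left(1-(2\xi)^{p-1}\right)\le|s|^p(1-2\xi)\le|s|^p(1-\xi)^p\le|s+\beta|^p.\qquad\lhd$$

**Lemma 2:** *Fix a controller and a bounded history $(b,f)$ on $[0,t_0)$. Let $F:[t_0,+\infty)\to\mathbb R_+$ be càdlàg, $r\in[0,1]$ and $\alpha>0$. There is a càdlàg continuation of $(b,f)$, with $b\in\{b_1,b_2\}$ and $|f|\le F+\alpha$, such that at every $t\ge t_0$*

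$$bu+f\ge(1-r)F\qquad\text{or}\qquad bu+f\le-(1+Mr)F. \tag{5.2}$$

**Proof:** Put $h=-b_1u-rF$. We use two modes:

$$\text{I: }(b,f)=(b_1,F+\alpha),\qquad bu+f=(1-r)F+\alpha-h,$$

$$\text{II: }(b,f)=(b_2,-F),\qquad bu+f=-(1+Mr)F-Mh.$$

The history determines $h(t_0)$. Start in mode I if $h(t_0)<\alpha$, and in mode II otherwise. Keep mode I until the first time at which $h\ge\alpha$. Keep mode II until the first time at which $h\le0$.

Each switching time is found by continuing the current mode forever. By causality, switching does not change $u$ up to and including that time. By right-continuity, these first times are attained when finite, and each mode lasts a positive time.

Suppose that the switching times accumulate at a finite $T$. Extend $(b,f)$ by constants from $T$ on. The resulting $h$ oscillates by at least $\alpha$ in every left neighborhood of $T$, although it is càdlàg. This is impossible. The continuation is therefore defined for all $t\ge t_0$, and (5.2) holds in both modes. $\lhd$

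We also use the chord of the convex function $|s|^p$ over $[-B,A]$. With $\lambda_p(A,B)=(B^p-A^p)/(A+B)$,

$$|s|^p\le H_p(A,B)-\lambda_p(A,B)s\qquad\text{for }s\in[-B,A], \tag{5.3}$$

and the reverse inequality holds for $s\notin(-B,A)$.

Let $r_p$ be a maximizer in (3.4), and put $A_p=1-r_p$ and $l_p=\lambda_p(A_p,1+Mr_p)$. The choice $r=0$ shows $\Lambda_p\ge1$, so $A_p>0$. When Lemma 2 is applied with $r=r_p$, the reverse of (5.3) gives, wherever $F>0$,

$$|\dot y|^p\ge\Lambda_p^pF^p-l_pF^{p-1}\dot y,\qquad 0\le l_p\le\Lambda_p^p/A_p. \tag{5.4}$$

Moreover $l_1\le1$. Since $A_2=(M+1)/(2M)$, we also have $l_2\le2q^{-2}$.

In the negative results we construct $(b,f)$ first. This determines $u$, $y$ and $w$. If $|f|\le\Theta|L(w)|+D$, let $d$ be $f$ truncated to $[-D,D]$, and put $\theta=(f-d)/L(w)$, with $\theta=0$ where $L(w)=0$. This produces a closed-loop solution with $|\theta|\le\Theta$ and $|d|\le D$.

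**Proof of Theorem 1:** In cases (i) and (ii), put $\underline b=b_1$ and use Lemma 1(a) and 1(b), respectively. In case (iii), put $\underline b=b$ and use Lemma 1(a) with $M=1$. In every case $N_0\gamma^p<1$. Define

$$U=\underline b\rho^7\psi(y),\qquad\beta=b/\underline b,\qquad S=m(\underline b\rho^7)^{p-1}\Psi(y).$$

Then $f=\dot y+\beta U$, and $S\le m|y||U|^{p-1}$ because $\psi$ is increasing. Almost everywhere,

$$\dot S=m|U|^{p-1}\operatorname{sgn}(U)\dot y+(p-1)\left(\dot{\underline b}/\underline b+7\dot\rho/\rho\right)S.$$

Since $\dot\rho/\rho\le\Gamma y^2/(2\kappa)$, inequality (5.1) gives a constant $C_1$ with

$$\dot S+\mu S\le N_0|f|^p-|\dot y|^p+C_1\left(|y|+|y|^3\right)|U|^{p-1}.$$

Choose $N,\nu>0$ with $N_0+2\nu<N$ and $N\gamma^p+3\nu\le1$. There is $C_2$ such that $(N_0+2\nu)|f|^p\le N|\Delta|^p+C_2|d|^p$. Also $|U|^p\le2|\dot y|^p+2|f|^p$, because $\beta\ge1$ and $p\le2$. By (3.1), the functional $\tilde W=S+N\Phi$ satisfies

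$$\begin{aligned}\dot{\tilde W}+\mu\tilde W+\nu|\dot y|^p\le{}&C_2|d|^p+NG\|\delta\|^p\\&+\left\{-\nu|U|^p+C_1(|y|+|y|^3)|U|^{p-1}+Ng(|y|)^p\right\}.\end{aligned} \tag{5.5}$$

By Young's inequality and $|U|\ge b_1\kappa^7\psi(|y|)$, the term in braces is at most

$$-\tfrac\nu2\left(b_1\kappa^7\psi(|y|)\right)^p+C_3(|y|+|y|^3)^p+Ng(|y|)^p.$$

The growth assumptions make this bounded above. Since $\tilde W$ and $W$ are comparable, integrating (5.5) proves (3.2).

Whenever $\dot\rho>0$ we have $|y|>\sqrt{2\varepsilon}$, and hence $\rho^{7(p-1)}\Psi(\sqrt{2\varepsilon})\le W$. This proves (3.3).

Finally, let $T=+\infty$. By (3.2) and (5.5), both $y$ and $\int_t^{t+1}|\dot y|^p$ are bounded. As $p>1$, Hölder's inequality makes $y$ uniformly continuous. By (3.3), the function $(y^2/2-\varepsilon)^+=\dot\rho/\Gamma$ is integrable. Barbălat's lemma [11] gives (1.4). $\lhd$

**Proof of Theorem 2(a):** Put $U=b_1\rho^7\psi(y)$, so that $\dot y=f-\beta U$ with $\beta\in[1,M]$. For $F>0$ define $Y=\psi^{-1}(F/(b_1\kappa^7))$. Then $Y/F\to0$ and $Y^3/F\to0$ as $F\to+\infty$. Fix $F_0>0$ such that

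$$\left(1+\Gamma Y^3/(2\kappa F)\right)^7\le3/2\qquad\text{for all }F\ge F_0.$$

Consider a solution on a compact interval $[0,T]$. By (3.5), $f$ is essentially bounded there. Set

$$F=\max\Big(F_0,\ |U(0)|,\ \operatorname*{ess\,sup}_{[0,T]}|f|\Big).$$

*Step 1: $|y|\le Y$ and $|U|\le3F$ on $[0,T]$.* We have $|y(0)|\le Y$, and $|y|$ cannot increase while $|y|\ge Y$. This gives the first bound.

If $|U(t)|>2F$, let $s<t$ be the last time at which $|U(s)|=2F$. On $[s,t]$, $|y|$ decreases at rate at least $F$. Thus $t-s\le Y/F$ and $\rho(t)/\rho(s)\le1+\Gamma Y^3/(2\kappa F)$. Since $\psi(|y|)$ decreases on this interval, $|U(t)|\le3F$.

*Step 2: an integral bound for $\dot y$.* For $0\le\xi\le3F$ define

$$\lambda(\xi)=\lambda_p\left((F-\xi)^+,F+M\xi\right),$$

and extend $\lambda$ as a constant for $\xi\ge3F$. The number $-\lambda(\xi)$ is the slope of a chord of $|s|^p$, and neither endpoint of the chord moves right as $\xi$ increases. Hence $\lambda$ is non-decreasing. It is also Lipschitz, with $\lambda(0)=0$ and $\lambda\le\bar\lambda:=((3M+1)F)^{p-1}$.

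If $U\ge0$, then $\dot y\in[-F-MU,(F-U)^+]$, and the case $U\le0$ is symmetric. By (5.3), (3.4) and $H_p(0,B)=0$,

$$|\dot y|^p\le\Lambda_p^pF^p-\lambda(|U|)\frac{d|y|}{dt}\qquad\text{a.e.}$$

Now put

$$Q(t)=\int_{|y(t)|}^Y\lambda\left(b_1\rho(t)^7\psi(s)\right)ds\in[0,\bar\lambda Y].$$

This function is absolutely continuous. Because $\rho$ and $\lambda$ are non-decreasing, $\dot Q\ge-\lambda(|U|)\,d|y|/dt$ almost everywhere. Therefore every interval $I\subset[0,T]$ of length at most $1$ satisfies

$$\int_I|\dot y|^p\le\Lambda_p^pF^p+\bar\lambda Y=\left(\Lambda_p^p+(3M+1)^{p-1}Y/F\right)F^p. \tag{5.6}$$

*Step 3: closing the loop.* From (2.2), (3.5) and (5.6),

$$\operatorname*{ess\,sup}_{[0,T]}|f|\le(\Theta\Lambda_p+o(1))F+\Theta\|w_x[0]\|_p+R\|w[0]\|_\infty+\|d\|_\infty.$$

Here $o(1)\to0$ as $F\to+\infty$, independently of the solution and of $T$. Since $\Theta\Lambda_p<1$, the number $F$ has a bound that is independent of $T$ and uniform over bounded sets of data.

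Step 1 now bounds $y$, $U$ and $\dot y$, and hence $w$. Whenever $\dot\rho>0$ we have $b_1\rho^7\psi(\sqrt{2\varepsilon})\le3F$, which bounds $\rho$ and $z$. Barbălat's lemma gives (1.4) as before. $\lhd$

**Proof of Theorem 2(b), (c):** Put $\alpha=D/(2p+2)$. An *attack* starting at $t_0$ is the continuation given by Lemma 2 with $r=r_p$ and $F(t)=\alpha(t-t_0)$. During its first unit of time, $|f|\le2\alpha\le D/2$.

Let $t\ge t_0+1$. Since $F^{p-1}$ is non-decreasing, integration by parts gives

$$\left|\int_{t-1}^tF^{p-1}\dot y\right|\le2F(t)^{p-1}\|w[t]\|_\infty.$$

Also $\int_{t-1}^tF^p\ge(F(t)-\alpha)^p\ge F(t)^{p-1}(F(t)-p\alpha)$. Integrating (5.4) therefore yields

$$\|w_x[t]\|_p^p\ge\Lambda_p^pF(t)^{p-1}\left(F(t)-p\alpha-\frac2{A_p}\|w[t]\|_\infty\right).$$

The last factor does not exceed $F(t)$, so $\|w_x[t]\|_p$ is at least $\Lambda_p$ times that factor. As $\Theta\Lambda_p\ge1$, we obtain

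$$|f(t)|\le F(t)+\alpha\le\Theta\|w_x[t]\|_p+\frac2{A_p}\|w[t]\|_\infty+\frac D2. \tag{5.7}$$

For (c), take $R=2/A_p$ and run one attack from $t_0=0$ forever. By (5.7), $f$ splits into admissible signals $\Delta$ and $d$. Since $F(t)\to+\infty$, the same inequality shows that the norm of $w[t]$ tends to infinity.

For (b), put $c=A_p/4$ and start an attack at time $0$. Stop each attack as soon as $|y|\ge cD$, possibly at once. Then use $(b,f)=(b_1,0)$ for one unit of time and start a new attack. By (2.2) and (5.7), $|f|\le\Theta\|w_x\|_p+D$ at all times.

If infinitely many attacks are stopped, then $\limsup|y|\ge cD$. Otherwise the last attack continues forever, and (5.7) gives $\|w_x[t]\|_p\to+\infty$. $\lhd$

Corollary 1 follows from Theorem 2 and (3.6).

**Proof of Theorem 3:** (a) If $\Theta\le1/2$, choose $p\in(1,2]$ with $(2M)^{p-1}\le1+1/M$. Then $2\Theta^p<1$, so Theorem 1(ii) applies to (4.4) with $\gamma$ slightly larger than $\Theta$. The other two cases follow from Theorem 1(i) and (iii).

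Thus $y$, $z$ and $u$ are bounded and (1.4) holds. By (1.2) and (4.2), there is a constant $C'$ such that

$$\|\dot y\|_{L^2(j,j+1)}\le\Theta\|\dot y\|_{L^2(j-1,j)}+C'\qquad\text{for all integers }j\ge0.$$

Since $\Theta<1$, the state is bounded in $H^1(0,1)$.

(b) Use $(b,f)=(b_1,0)$ on $[0,1)$. On each interval $[j,j+1)$, $j\ge1$, apply Lemma 2 with

$$r=r_1,\qquad\alpha=D/2,\qquad F(t)=\Theta|\dot y(t-1)|+D/2.$$

By induction $\dot y=bu+f$ is càdlàg. So $F$ is càdlàg on this interval and is determined by the history up to time $j$. Moreover $|f|\le\Theta|\dot y(t-1)|+D$.

Let $V_j=\int_j^{j+1}|\dot y|$. By (3.6) we have $\Theta\Lambda_1\ge1$, and (5.4) gives

$$V_j\ge\Lambda_1(\Theta V_{j-1}+D/2)-|y(j+1)-y(j)|\ge V_{j-1}+D/2-|y(j+1)-y(j)|.$$

If $\limsup|y|<D/4$, then $V_j\to+\infty$, and $w$ is unbounded. This is (1.5) with $c=1/4$.

The final assertion follows because $(1+q)/2\to1/2$ as $M\to+\infty$. $\lhd$

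**Proof of Theorem 4:** Part (a) follows from Theorem 1(i) and the computation in Case C.

For (b), put $E(t,\xi)=\int_\xi^1e(t,x)dx$, $t_j=j/4$ and $E_j=E(t_j,1/4)$. For $0\le s\le1/4$, (4.6) implies

$$\frac d{ds}E(t_j+s,\tfrac14+s)\le0,\qquad\frac d{ds}E(t_j+s,\tfrac14-s)\ge-2\sigma E(t_j+s,\tfrac14-s).$$

Hence, for $t\in[t_j,t_{j+1}]$,

$$E(t,1/2)\le E_j,\qquad\|w[t]\|^2\ge\exp(-\sigma/2)E_j. \tag{5.8}$$

For $j\ge4$, the function $P(x)=\int_{t_j-x}^{t_{j+1}+x}e(t,x)dt$ satisfies $P'\ge-\sigma P$, again by (4.6). Also $P(0)\ge\int_{t_j}^{t_{j+1}}\dot y^2$. Integrating $P$ over $[1/2,1]$ and using (5.8), we get

$$\frac{\exp(-\sigma)}2\int_{t_j}^{t_{j+1}}\dot y^2\le\int_{t_j-1}^{t_{j+1}+1}E(t,1/2)dt\le\frac94\max_{|i-j|\le4}E_i.$$

Define $\ell_j=\Theta\exp(-\sigma/4)\sqrt{E_j}$. The hypothesis gives $18\exp(3\sigma/2)q^2\le\Theta^2$, so

$$4q^2\int_{t_j}^{t_{j+1}}\dot y^2\le\max_{|i-j|\le4}\ell_i^2. \tag{5.9}$$

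On $[t_j,t_{j+1})$ apply Lemma 2 with $r=r_2$, $\alpha=D/2$ and the constant $F_j=\ell_j+D/2$, which is known at time $t_j$. By (5.8), $|f|\le\Theta\|w\|+D$. By (5.4),

$$4q^2\int_{t_j}^{t_{j+1}}\dot y^2\ge F_j\left(F_j-8|y(t_{j+1})-y(t_j)|\right).$$

Suppose that $\limsup|y|<D/64$. For all large $j$, the right side is at least $(\ell_j+D/4)^2$. Then (5.9) gives

$$\ell_j+D/4\le\max_{|i-j|\le4}\ell_i.$$

This is impossible if $\limsup\ell_j$ is finite. Hence $w$ is unbounded, and (1.5) holds with $c=1/64$. $\lhd$

## 6. Concluding Remarks

The DADS controller of [10] works for a much larger class of interconnections than the one for which it was designed. Its escape from small-gain conditions can end when the unmeasured dynamics return $\dot y$ without smoothing it. For the couplings (3.5), the remaining condition $\Theta\Lambda_p<1$ is necessary for every controller in the class considered and sufficient for DADS.

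Some questions are not settled here. For the neutral equation (4.3) with a fixed $M>1$, the critical strength is only shown to lie between $\max(1/2,q)$ and $(1+q)/2$. For the wave PDE it is determined only up to factors that depend on $\sigma$. The positive results concern practical regulation, and convergence to zero under vanishing disturbances is not claimed.
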